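# Stein's phenomenon for distributions truncated to a known or unknown convex set

Claude

*Autonomous unpublished manuscript*

**Summary**

We study the estimation, under squared error loss, of the expectation of a $p$-variate distribution truncated to a convex set. Neither symmetry nor a bound on the underlying location parameter is assumed. The findings are: **(i)** for a normal distribution with known covariance, truncated to any known convex set with nonempty interior, and for any sample size, the sample mean (which is the maximum likelihood estimator) is admissible if and only if $p\le2$; **(ii)** for $p\ge3$ and a known bounded convex set, one explicit estimator dominates the sample mean simultaneously for all densities whose score has a given Lipschitz constant; and **(iii)** for large enough samples, this simultaneous dominance can be achieved when the convex set is unknown, provided it lies between two given concentric balls. An example shows that convexity cannot be dropped from (i).

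AMS 2000 subject classifications: 62C15, 62F10, 62G05, 62H12

Keywords and phrases: Admissibility, maximum likelihood estimator, squared error loss, simultaneous dominance, truncated distributions, unknown truncation, exponential families, Stein estimation.

## 1. Introduction

Consider a sample from a distribution truncated to a set $A\subset\mathbb R^p$, and the problem of estimating its expectation $\eta$ under squared error loss. For a single $N(\theta,\sigma^2)$ observation truncated to $(-c,c)$, Marchand and Perron (2009, Section 5) showed that a two-point Bayes estimator dominates the maximum likelihood estimator of $\eta$ when $|\theta|\le m\le\sigma$. They also found two kinds of robustness in the estimation of $\theta$. An improvement can hold for a whole class of densities at once, and it can survive ignorance of the truncation point $c$. Their arguments rest on symmetry and on the constraint $|\theta|\le m$.

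It is natural to ask whether dominance, with both kinds of robustness, is possible without these assumptions. The maximum likelihood estimator of $\eta$ is then the sample mean $\bar X$, which is admissible for $p=1$ (Karlin, 1958) and $p=2$ (Brown and Hwang, 1982). For $p\ge3$ and no truncation it is inadmissible (Stein, 1956; James and Stein, 1961).

The known extensions of Stein's theorem do not appear to reach truncated models. Brown (1966) requires translation invariance. The methods of Hudson (1978), Berger (1980) and Chou (1988) use integration by parts to remove the parameter from the risk difference. This works for natural parameters and for the means of special families, but no such identity is available for a general truncated mean. Fathi et al. (2022) bound shrinkage risks for non-normal vectors through Stein kernels, with an emphasis on high dimensions. When $A$ is bounded, even the answer to expect is unclear, since Stein's phenomenon does not occur on finite sample spaces (Gutmann, 1982). Work on unknown truncation sets, such as Kontonis, Tzamos and Zampetakis (2019), concerns the recovery of the untruncated parameters rather than risk dominance.

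We show that three is the critical dimension for every convex truncation of the normal model, starting from a single observation (Theorem 1). For bounded sets, we show that the phenomenon is nonparametric. The improvement requires only a bound on the curvature of the log density (Theorem 2). Once the sample is large enough, it does not require the truncation set either, beyond an inner and an outer ball (Theorem 3). All risk comparisons are exact, and the improvements are strict at every member of the model.

Section 2 gives the general tools. Section 3 deals with normal models, Section 4 with simultaneous dominance, and Section 5 with unknown truncation. The more technical proofs are in the Appendix.

## 2. General theory

Let $X_1,\dots,X_n$ be independent with density $f$ and expectation $\eta$. Put $S=\sum_iX_i=n\bar X$ and
$$\Delta(\delta)=E|\delta-\eta|^2-E|\bar X-\eta|^2 .$$
We write $B_\rho$ for the closed ball of radius $\rho$ centred at $0$. For a closed convex set $K\supset B_\rho$, the gauge $\|x\|_K=\inf\{\lambda>0:x\in\lambda K\}$ is Lipschitz with constant $1/\rho$. Gradients are set to $0$ on the null sets where they do not exist. We work with two types of model.

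**Example 1.** *(Truncated exponential families)* Let
$$f_\theta(x)=\exp\{\theta\cdot x-W(x)-\psi(\theta)\}\,I_A(x),\qquad\theta\in\mathbb R^p,\tag{1}$$
with $A$ and $W$ known and $\psi$ finite everywhere. The choice $W(x)=|x|^2/2$ gives $N_p(\theta,I)$ truncated to $A$. Here $\bar X$ is both the maximum likelihood estimator and the best unbiased estimator of $\eta=\nabla\psi(\theta)$.

**Example 2.** *(Densities with a Lipschitz score)* Let $K$ be compact and convex with $B_\rho\subset K\subset B_R$, and let $\kappa\ge0$. Denote by $\mathcal F(K,\kappa)$ the class of densities $e^{-V}I_K$ with $V$ differentiable and
$$|\nabla V(x)-\nabla V(y)|\le\kappa|x-y|,\qquad x,y\in K .$$
The gradient itself is not bounded over the class, so the mass may lie arbitrarily close to the boundary of $K$. The class contains the family (1) with $A=K$ and $W=0$.

Part (c) of the next lemma is the result of Karlin and of Brown and Hwang quoted above. We include a proof along the lines of Stein (1956).

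**Lemma 1.** *(a) Let $g=g(X_1;X_2,\dots,X_n)$ be square integrable and symmetric in its last $n-1$ arguments. Let $g_i$ be obtained from $g$ by exchanging $X_1$ and $X_i$. Then*
$$n^2\Delta\Big(\bar X+n^{-2}\sum_ig_i\Big)\le2E[(S-n\eta)\cdot g]+E|g|^2 .$$
*If $g$ depends only on $X_1$, then $S-n\eta$ may be replaced by $X_1-\eta$.*

*(b) Under (1), if $g$ is square integrable for all $\theta$, then $E_\theta[(S-n\eta)\cdot g]=\operatorname{div}_\theta E_\theta g$.*

*(c) Under (1), if $p\le2$ and $\Delta(\delta)\le0$ for all $\theta$, then $\delta=\bar X$ almost everywhere on $A^n$.*

**Proof.** The estimator in (a) is the average of the estimators $\bar X+g_i/n$. These have equal risks, and the loss is convex. Part (b) follows by differentiating under the integral.

For (c), put $g=\delta-\bar X$ and $G(\theta)=E_\theta g$. By (b),
$$E_\theta|g|^2\le-\tfrac2n\operatorname{div}G(\theta).\tag{2}$$
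Let $\chi$ be Lipschitz with compact support, and put $J=\int\chi^2E_\theta|g|^2d\theta$, which is finite by (2). Integration by parts gives
$$J\le\tfrac4n\int\chi\,G\cdot\nabla\chi\le\tfrac4n\Big(J\int|\nabla\chi|^2\Big)^{1/2}.$$
For $p\le2$, we can make $\int|\nabla\chi|^2$ arbitrarily small with $\chi=1$ on $B_1$. Hence $g=0$ almost everywhere. ∎

We will use the following published results.

**Lemma 2.** *(a) If $Y$ has a log-concave density proportional to $e^{-U}$ on $\mathbb R^q$, then $\operatorname{Var}U(Y)\le q$ and $EU(Y)-\inf U\le q$.*

*(b) If $U_0,\dots,U_N$ are independent and uniform on a convex body in $\mathbb R^p$, then*
$$P(U_0\notin\operatorname{conv}\{U_1,\dots,U_N\})\le C_p(N+1)^{-2/(p+1)},$$
*where $C_p$ depends only on $p$.*

For (a), see Fradelizi, Madiman and Wang (2016, Theorem 2.3 and Corollary 4.5), where the variance bound is credited to Nguyen and to Wang. For (b), Groemer (1974) showed that the ball is the worst case, and the rate can be found in Bárány and Larman (1988).

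**Remark 1.** Our constructions share one idea. If $h\ge0$ vanishes on the boundary of $A$, then under (1) the statistic $\nabla h-h\nabla W$ has expectation $-\theta s(\theta)$, where $s=E_\theta h$. Weights vanishing on the boundary are used in the same way in score matching (Liu, Kanamori and Williams, 2022). The divergence in Lemma 1(b) is then $-(ps+\theta\cdot\nabla s)$. This is negative for $p\ge3$ if $s$ decreases along rays no faster than about $|\theta|^{-2}$. We obtain such control, without any smoothness of the boundary, by building $h$ from contracted copies of the truncation set.

## 3. Truncated normal distributions

Let $X$ be $N_p(\theta,I)$ truncated to a convex set $A\ne\mathbb R^p$ with nonempty interior. We may take $A$ closed. After a rigid motion,
$$A=K\times\mathbb R^k,\qquad B_\rho\subset K\subset\mathbb R^q,\qquad q+k=p,$$
where $K$ contains no line. There exist $v\in\mathbb R^q$ and $\gamma\ge0$ such that
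$$|y|\le v\cdot y+\gamma,\qquad y\in K.\tag{3}$$
Indeed, the recession cone of $K$ is closed and contains no line, so we can choose $v$ with $v\cdot u\ge2$ for all its unit vectors $u$. If (3) failed for every $\gamma$, a sequence $y_j/|y_j|$ would converge to such a vector $u$ with $v\cdot u\le1$. For bounded $K$, take $v=0$.

Write $x=(y,z)$ and $\theta=(\tau,\zeta)$, and identify $v$ with $(v,0)$. Choose $\varepsilon>0$ such that
$$14q^2\varepsilon+5(\gamma+6q|v|)\sqrt\varepsilon\le\tfrac12,\tag{4}$$
and define
$$d(x)=\min\{\varepsilon,(1-\|y\|_K)_+\},\qquad u_r(x)=\exp\Big\{-\frac{r|y|^2}{2(1-r)}-\frac{r^2|z|^2}{2(1-r^2)}\Big\},$$
$$h=\int_0^{d}r\,u_r\,dr,\qquad\tilde h=\int_0^{d}r^{1/2}u_r\,dr,\qquad g=\nabla h-xh+5v\tilde h.\tag{5}$$
The last term of $g$ compensates for the fast decay of $E_\theta h$ in the directions where $K$ is unbounded.

**Theorem 1.** *Let $X_1,\dots,X_n$, $n\ge1$, be a sample from $N_p(\theta,I)$, $\theta\in\mathbb R^p$, truncated to a known convex set $A$ with nonempty interior. Then $\bar X$ is admissible for $\eta$ if and only if $p\le2$. If $p\ge3$ and $A\neq\mathbb R^p$, the estimator*
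$$\bar X+\frac a{n^2}\sum_{i=1}^ng(X_i),\qquad0<a<\big(1+\sqrt2/\rho+5|v|\big)^{-2},$$
*with $g$ given by (5), has smaller risk than $\bar X$ at every $\theta$.*

The proof depends on the behaviour of
$$\Phi(r,\theta)=E_\theta\big[u_r(X)\,I_{(1-r)K}(Y)\big],\qquad X=(Y,Z).$$

**Lemma 3.** *Let $t$ be the norm of the projection of $\tau$ onto $K$. The function $\Phi$ is smooth and positive on $[0,\frac12]\times\mathbb R^p$, and there*

*(a) $\partial_r\log\Phi\le-t^2/2$;*

*(b) $(\theta\cdot\nabla_\theta-r\partial_r)\log\Phi\ge-r(2t^2+14q^2)$;*

*(c) $v\cdot\nabla_\theta\log\Phi\le-r(t-\gamma-6q|v|)$.*

**Proof.** See Appendix.

**Proof of Theorem 1.** Lemma 1(c) covers $p\le2$, and Stein's theorem covers $A=\mathbb R^p$. By Lemma 1(a), it remains to treat $n=1$, $p\ge3$ and $A\neq\mathbb R^p$.

Put $J_\alpha=\int_0^\varepsilon r^\alpha\Phi\,dr$, so that $E_\theta h=J_1$ and $E_\theta\tilde h=J_{1/2}$. The function $h$ is locally Lipschitz and vanishes outside $A$, so Gaussian integration by parts gives $E_\theta[\nabla h-Xh]=-\theta J_1$. By Lemma 1(b),
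$$E_\theta[(X-\eta)\cdot g]=-pJ_1-\theta\cdot\nabla J_1+5v\cdot\nabla J_{1/2}.$$
Integration by parts in $r$ gives $-\int_0^\varepsilon r^\alpha\partial_r\Phi\,dr\le\alpha J_{\alpha-1}$ for $\alpha>0$. Parts (b) and (c) of Lemma 3 therefore yield
$$-\theta\cdot\nabla J_1\le(2+14q^2\varepsilon)J_1+2t^2J_2,$$
$$5v\cdot\nabla J_{1/2}\le-5tJ_{3/2}+5(\gamma+6q|v|)\sqrt\varepsilon\,J_1 .$$
Part (a) yields $t^2J_{5/2}\le5J_{3/2}$. By the Cauchy–Schwarz inequality,
$$2t^2J_2\le2t\,(t^2J_{5/2}J_{3/2})^{1/2}\le5tJ_{3/2}.$$
The terms involving $t$ thus have a nonpositive sum, and (4) gives
$$E_\theta[(X-\eta)\cdot g]\le-(p-\tfrac52)J_1\le-\tfrac12E_\theta h.\tag{6}$$

We now bound $g$. Direct differentiation gives
$$\nabla h-xh=d\,u_d\nabla d-\int_0^dr\,u_r\,w_r\,dr,\qquad w_r=\Big(\frac y{1-r},\frac z{1-r^2}\Big).$$
Since $u_r\le1$ and $u_r$ decreases in $r$, we have $(d\,u_d)^2\le2h$. For $r\le1/2$ we have $r|w_r|^2\le-\partial_r\log u_r$. By the Cauchy–Schwarz inequality, the squared norm of the integral is at most $h\int_0^d(-\partial_ru_r)\,dr\le h$. Similarly $\tilde h^2\le\varepsilon h\le h$. Hence
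$$|g|^2\le(1+\sqrt2/\rho+5|v|)^2\,h .$$
Together with (6) and $E_\theta h>0$, this gives $\Delta(X+ag)<0$ for the stated values of $a$. ∎

**Remark 2.** The criterion $p\le2$ holds for any known nonsingular covariance and any loss $(\delta-\eta)'Q(\delta-\eta)$ with $Q$ positive definite. A linear map reduces the covariance to $I$ and preserves convexity. Moreover, the correction $Q^{-1}g$ produces the same cross term under this loss as $g$ does under squared error. After multiplication by a small constant, an improvement for either loss therefore gives one for the other.

Some geometric assumption on $A$ is needed in Theorem 1.

**Proposition 1.** *For every $p$ there is a bounded, open, symmetric set $A\subset\mathbb R^p$ such that, for one observation $X$ from $N_p(\theta,I)$ truncated to $A$, $\theta\in\mathbb R^p$, the estimator $X$ is admissible for $\eta$.*

**Proof.** See Appendix.

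## 4. Simultaneous dominance

We turn to the class of Example 2. Put
$$\omega=\kappa R^2,\qquad L=5(1+p+\omega),\qquad\varepsilon=1/(8L^2).$$
For a compact convex set $H\supset B_\rho$, define
$$h_H(x)=\min\{\varepsilon,(1-\|x\|_H)_+\}^2,\qquad g_H(x)=\nabla h_H(x)-\kappa x\,h_H(x).\tag{7}$$

**Theorem 2.** *Let $p\ge3$, $n\ge1$, and let $K$ be compact and convex with $B_\rho\subset K\subset B_R$. For $0<a<(2p-5)/5$, the estimator*
$$\bar X+\frac{a\rho^2}{n^2}\sum_{i=1}^ng_K(X_i)$$
*has smaller risk than $\bar X$ for every $f\in\mathcal F(K,\kappa)$.*

For $p\le2$, Lemma 1(c) shows that $\bar X$ is admissible in this model.

We arrange the proof so that it also serves in Section 5. Fix $f=e^{-V}I_K\in\mathcal F(K,\kappa)$ and set
$$\theta=-\nabla V(0),\qquad W(x)=V(x)-V(0)+\theta\cdot x,\qquad b(x)=\kappa x-\nabla W(x).$$
On $K$ we have $|W|\le\omega/2$, $|\nabla W|\le\kappa R$ and $|b|\le2\kappa R$. The map $b$ is monotone, that is, $(x-y)\cdot(b(x)-b(y))\ge0$.

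Let $H$ be either $K$ or $\operatorname{conv}(B_\rho\cup\{X_2,\dots,X_n\})$, and let $\mathcal E=\{X_1\in H\}$. For $\lambda=1-r\in(0,1]$, let $P_\lambda$ be the product law under which $X_1$ has density proportional to $f(\lambda x)I_K(x)$, while $X_2,\dots,X_n$ have density $f$. Define
$$\xi_1=(X_1-\eta)\cdot\theta+(\lambda X_1-\eta)\cdot b(\lambda X_1)-rX_1\cdot\nabla W(\lambda X_1),$$
$$\xi_j=(X_j-\eta)\cdot\{\theta+b(\lambda X_1)\},\qquad j\ge2,$$
$$D(r)=\frac{rp}\lambda+E_\lambda\Big[\sum_{j=1}^n\xi_j\,\Big|\,\mathcal E\Big].$$

**Lemma 4.** *Allow any $\varepsilon\in(0,1]$ in (7). If $D(r)\ge-\alpha$ for $0<r<\varepsilon$, then*
$$E[(S-n\eta)\cdot g_H(X_1)]\le-(p-2-\alpha)\,Eh_H(X_1).$$

**Proof.** Put $\phi(r)=P(X_1\in\lambda H)$ and $s=Eh_H(X_1)$. Since $h_H=\int_0^\varepsilon2r\,I_{\lambda H}\,dr$, we have $s=\int_0^\varepsilon2r\phi(r)\,dr$.

The function $h_H$ is Lipschitz and vanishes outside $H\subset K$. Integrating by parts in $x_1$, with the other observations fixed, we obtain
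$$\begin{aligned}E[(S-n\eta)\cdot g_H(X_1)]&=-ps-E\big[(S-n\eta)\cdot\{\theta+b(X_1)\}\,h_H(X_1)\big]\\&=-ps-\int_0^\varepsilon2rM(r)\phi(r)\,dr,\end{aligned}$$
where $M(r)=E[(S-n\eta)\cdot\{\theta+b(X_1)\}\mid X_1\in\lambda H]$.

Given $X_1\in\lambda H$, the sample has the law of $(\lambda X_1,X_2,\dots,X_n)$ under $P_\lambda(\cdot\mid\mathcal E)$. Also $\phi(r)=\lambda^pE\int_Hf(\lambda x)\,dx$, so that
$$\phi'(r)/\phi(r)=-p/\lambda-E_\lambda[X_1\cdot\{\theta-\nabla W(\lambda X_1)\}\mid\mathcal E].\tag{8}$$
These two facts give $M=r\phi'/\phi+D$. The result follows since
$$-\int_0^\varepsilon2r^2\phi'(r)\,dr=2s-2\varepsilon^2\phi(\varepsilon)\le2s.\qquad∎$$

**Lemma 5.** *For $0<r\le1/2$, we have $E_\lambda\xi_1\ge-2L^2r$.*

**Proof.** See Appendix.

**Proof of Theorem 2.** Take $H=K$. Then $\mathcal E$ has probability one, and $E_\lambda\xi_j=0$ for $j\ge2$. Lemma 5 gives $D\ge-1/4$ on $(0,\varepsilon)$. In particular, Lemma 4 applies with $\alpha=1/2$. Furthermore,
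$$|g_H|^2\le(2/\rho+\kappa R\varepsilon)^2h_H\le(2+\omega\varepsilon)^2h_H/\rho^2\le5h_H/\rho^2 .$$
Lemma 1(a) now bounds the risk difference by
$$-\frac{a\rho^2}{n^2}(2p-5-5a)\,Eh_H(X_1).\tag{9}$$
This is negative, because $h_H>0$ on the interior of $B_\rho$. ∎

**Example 3.** *(Truncated location-scale families)* Fix $\sigma_0>0$ and take $\kappa=(p+1)/\sigma_0^2$. One estimator then dominates $\bar X$ for the truncations to $K$ of all the following distributions, whatever their location:

- normal distributions with covariance at least $\sigma_0^2I$;
- spherical Student distributions with $\nu\ge1$ degrees of freedom and scale $\sigma\ge\sigma_0$, for which the Hessian of $V$ has norm at most $(\nu+p)/(\nu\sigma^2)$;
- products of logistic distributions with scales at least $\sigma_0$.

The constants in Theorems 1 and 2 are conservative, and the gains they guarantee are small. For $\kappa=0$, the method gives a sharp statement of James–Stein type.

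**Corollary 1.** *Let $p\ge3$, and let $X$ have density proportional to $e^{\theta\cdot x}$, $\theta\in\mathbb R^p$, on a compact convex set $K\supset B_\rho$. For $c>0$, the estimator*
$$\delta_c(X)=X-c\rho^2(1-\|X\|_K)\nabla\|X\|_K$$
*satisfies*
$$\Delta(\delta_c)\le-c(p-2-c)\rho^2E_\theta(1-\|X\|_K)^2 .$$
*It therefore dominates $X$ for $0<c<p-2$. When $K=B_\rho$, it does not dominate $X$ for any $c>p-2$.*

**Proof.** Take $n=1$, $\kappa=0$, $H=K$ and $\varepsilon=1$, so that $\delta_c=X+\frac12c\rho^2g_K$. Lemma 2(a) gives $\operatorname{Var}_\beta(\theta\cdot X)\le p/\beta^2$ under $P_\beta$. Hence
$$D(r)=\frac{rp}\lambda-\int_\lambda^1\operatorname{Var}_\beta(\theta\cdot X)\,d\beta\ge0 .$$
The bound follows from Lemma 4 and $|g_K|^2\le4h_K/\rho^2$.

For $K=B_\rho$, the last inequality is an equality almost everywhere. With $s=E_\theta h_K$, Lemma 1(b) gives
$$\Delta(\delta_c)=-c\rho^2\{(p-c)s+\theta\cdot\nabla s\}.\tag{10}$$
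If this were nonpositive for all $\theta$ with $c>p-2$, then $|\theta|^2s$ would tend to infinity along rays. But (8) and Lemma 2(a) give $\phi'/\phi\le-\rho|\theta|$, so that $s\le2/(\rho|\theta|)^2$. ∎

**Example 4.** *(Balls and cubes)* For $K=B_\rho$, we have $\delta_c(X)=X-c(\rho-|X|)X/|X|$. With $c=(p-2)/2$, formula (10) shows that the relative risk reduction at $\theta=0$ is $(p^2-4)/\{2p(p+1)\}$. This is about 21% for $p=3$, and it tends to 50% as $p\to\infty$.

For $K=[-1,1]^p$, the coordinates are independent truncated exponential variables, and $\delta_c$ alters only the one nearest to an endpoint. By Gutmann's theorem, no improvement exists if each interval $[-1,1]$ is replaced by its two endpoints.

## 5. Unknown truncation sets

Suppose now that $K$ is unknown. For each observation, we replace it by the hull of the inner ball and the remaining observations:
$$H_i=\operatorname{conv}\big(B_\rho\cup\{X_j:j\ne i\}\big).$$
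Since $H_i\subset K$, the integration by parts in Lemma 4 remains exact. The only new issue is the conditioning on $\mathcal E$ in a sum of $n$ terms.

**Lemma 6.** *There is an integer $n_0$, depending only on $p$ and $\omega$, such that for $H=H_1$, $n\ge n_0$ and $0<r\le1/2$,*
$$\Big|E_\lambda\Big[\sum_{j=1}^n\xi_j\,\Big|\,\mathcal E\Big]-E_\lambda\xi_1\Big|\le\frac14 .$$

**Proof.** See Appendix.

**Theorem 3.** *Let $p\ge3$, $0<\rho\le R$, $\kappa\ge0$ and $n\ge n_0(p,\kappa R^2)$. For $0<a<(2p-5)/5$, the estimator*
$$\bar X+\frac{a\rho^2}{n^2}\sum_{i=1}^ng_{H_i}(X_i)$$
*has smaller risk than $\bar X$ simultaneously for every compact convex $K$ with $B_\rho\subset K\subset B_R$ and every $f\in\mathcal F(K,\kappa)$. For $p\le2$, $\bar X$ is admissible in this model for every $n$.*

**Proof.** Lemmas 5 and 6 give $D\ge-1/2$ on $(0,\varepsilon)$. Thus Lemma 4 applies with $\alpha=1/2$, and the bound (9) holds with $H=H_1$. The last assertion follows from Lemma 1(c) with $A=B_R$ and $W=0$. ∎

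**Remark 3.** Theorem 3 covers all the distributions of Example 3. In the normal case, the location, the covariance and the shape of the truncation region may all be unknown, subject to the stated bounds. One sample size serves the whole class. We have not determined the smallest such size, and we do not claim that any of the dominating estimators is itself admissible.

## 6. Appendix

### 6.1. Proof of Lemma 3

Put $\lambda=1-r$ and
$$\Xi(y)=\tau\cdot y-|y|^2/2,\qquad F(\lambda)=\lambda^q\int_Ke^{\lambda\Xi(y)}dy .$$
Rescaling $y$ and evaluating the Gaussian integral in $z$, we find
$$\Phi(r,\theta)=\frac{F(\lambda)}{F(1)}\,(1-r^2)^{k/2}e^{-r^2|\zeta|^2/2},\tag{11}$$
which is smooth and positive. In this subsection, $E_\beta$ refers to the density proportional to $e^{\beta\Xi}I_K$, with $1/2\le\beta\le1$, and $\eta_\beta=E_\beta Y$.

Let $y^*$ be the projection of $\tau$ onto $K$, so that $t=|y^*|$. For $y\in K$,
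$$\Xi(y^*)-\Xi(y)=(\tau-y^*)\cdot(y^*-y)+\tfrac12|y-y^*|^2,\tag{12}$$
and both terms on the right are nonnegative. Taking $y=0$ gives $\Xi(y^*)\ge t^2/2$. By Lemma 2(a),
$$\operatorname{Var}_\beta\Xi\le4q,\qquad\Xi(y^*)-E_\beta\Xi\le q/\beta\le2q.\tag{13}$$

It follows from (12) and (13) that $E_\beta|Y-y^*|^2\le4q$. It also follows that $(\tau-y^*)\cdot(y^*-Y)$ has second moment at most $4q+4q^2\le9q^2$. Writing $\tau=y^*+(\tau-y^*)$, we see that the standard deviation of $\tau\cdot Y$ is at most $2\sqrt q\,t+3q$. Since $d\eta_\beta/d\beta=\operatorname{Cov}_\beta(Y,\Xi)$, we obtain
$$|\eta_1-\eta_\lambda|\le4qr,\qquad|\tau\cdot(\eta_1-\eta_\lambda)|\le r(4qt+6q^2).\tag{14}$$

**Part (a).** By (11) and (13),
$$\partial_r\log\Phi=-\frac q\lambda-E_\lambda\Xi-\frac{kr}{1-r^2}-r|\zeta|^2\le-\Xi(y^*)\le-\frac{t^2}2 .$$

**Part (b).** By (11), $\nabla_\tau\log\Phi=\lambda\eta_\lambda-\eta_1$ and $\nabla_\zeta\log\Phi=-r^2\zeta$. Therefore
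$$(\theta\cdot\nabla_\theta-r\partial_r)\log\Phi=\tau\cdot(\eta_\lambda-\eta_1)-\frac r2E_\lambda|Y|^2+\frac{rq}\lambda+\frac{kr^2}{1-r^2}.$$
By (14) and $E_\lambda|Y|^2\le2t^2+8q$, this is at least
$$-r(4qt+6q^2+t^2+4q)\ge-r(2t^2+14q^2).$$

**Part (c).** We have $v\cdot(\lambda\eta_\lambda-\eta_1)=-r\,v\cdot\eta_\lambda+v\cdot(\eta_\lambda-\eta_1)$. By (14) and $|\eta_\lambda-y^*|\le2\sqrt q$, this is at most $-r\,v\cdot y^*+6q|v|r$. Now apply (3) to $y^*$. ∎

### 6.2. Proof of Lemma 5

Let $x_0$ maximize $\theta\cdot x$ over $K$, and put $T(x)=\theta\cdot(x_0-x)\ge0$. Under $P_\beta$, the density of $X_1$ on $K$ is proportional to $\exp\{-\beta T(x)-W(\beta x)\}$.

The map $x\mapsto(x+x_0)/2$ sends $K$ into itself and halves $T$. Hence $\int_Ke^{-\beta T/2}\le2^p\int_Ke^{-\beta T}$. As $|W|\le\omega/2$, we get
$$E_\beta e^{T(X_1)/4}\le e^{p+\omega},\qquad1/2\le\beta\le1.\tag{15}$$
The function $\log^2$ is concave on $[e,\infty)$. Jensen's inequality applied to $e^{1+T/4}$ gives
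$$(E_\beta T(X_1)^2)^{1/2}\le4(1+p+\omega).$$

The derivative in $\beta$ of the exponent above is $-T(x)-x\cdot\nabla W(\beta x)$. Its $L^2$ norm is at most $4(1+p+\omega)+\omega\le L$. Thus
$$\Big|\frac d{d\beta}E_\beta F(X_1)\Big|\le L\,(E_\beta F(X_1)^2)^{1/2}$$
for bounded $F$. Apply this to $T$ and to linear functions. With $\eta_\lambda=E_\lambda X_1$, we obtain
$$|\theta\cdot(\eta_\lambda-\eta)|\le L^2r,\qquad|\lambda\eta_\lambda-\eta|\le(L+1)Rr .$$

If $U$ and $U'$ are independent copies of $\lambda X_1$, monotonicity of $b$ gives
$$E[(U-EU)\cdot b(U)]=\tfrac12E[(U-U')\cdot(b(U)-b(U'))]\ge0 .$$
The middle term of $\xi_1$ therefore has expectation at least $(\lambda\eta_\lambda-\eta)\cdot Eb(U)\ge-2\omega(L+1)r$. The last term is at least $-\omega r$. Since $\omega\le L/5$,
$$E_\lambda\xi_1\ge-r\{L^2+\omega(2L+3)\}\ge-2L^2r.\qquad∎$$

### 6.3. Proof of Lemma 6

We work under $P_\lambda$, with $n\ge3$, and $C$ denotes constants depending only on $p$ and $\omega$. With $T$ as in Section 6.2,
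$$|\xi_j|\le T(X_j)+E_1T(X_1)+5\omega,\qquad1\le j\le n .$$
By (15), $E_\lambda\exp\{\max_jT(X_j)/4\}\le ne^{p+\omega}$. The same use of Jensen's inequality shows that $\xi^*=\max_j|\xi_j|$ has $L^2$ norm at most $C\log n$. Also $|E_\lambda\xi_1|\le C$.

For $j\ge2$, let $\mathcal E_j\subset\mathcal E$ be the event that $X_1\in\operatorname{conv}(B_\rho\cup\{X_i:i\ne1,j\})$. This event does not involve $X_j$, and $\xi_j$ has mean zero given the other observations. Therefore
$$E_\lambda[\xi_jI_{\mathcal E}]=E_\lambda[\xi_jI_{\mathcal E\setminus\mathcal E_j}].$$
By Carathéodory's theorem, at most $p+1$ of the events $\mathcal E\setminus\mathcal E_j$ occur together.

Select two disjoint groups of $N=\lfloor(n-1)/2\rfloor$ observations among $X_2,\dots,X_n$. Let $\mathcal B$ be the event that $X_1$ lies outside the convex hull of at least one group. Deleting one observation leaves a group intact, so $\mathcal B$ contains $\mathcal E^c$ and every $\mathcal E_j^c$. It follows that
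$$\Big|E_\lambda\Big[I_{\mathcal E}\sum_j\xi_j\Big]-E_\lambda\xi_1\Big|\le(p+2)E_\lambda[\xi^*I_{\mathcal B}]\le C\,P_\lambda(\mathcal B)^{1/2}\log n .$$
Since $P_\lambda(\mathcal E)\ge1-P_\lambda(\mathcal B)$, it suffices to bound $P_\lambda(\mathcal B)$ by $C$ times a negative power of $N$.

For $t>0$, consider the convex body $K_t=\{x\in K:T(x)\le t\}$. By (15), each observation falls outside $K_t$ with probability at most $Ce^{-t/4}$. On $K_t$, its density varies by a factor of at most $e^{t+\omega}$. Thus the density of $X_1$ on $K_t$ is at most $e^{t+\omega}$ times the uniform density on $K_t$. For $t\ge C$, the density $f$ is at least $\pi=e^{-t-\omega}/2$ times that uniform density.

Writing $f$ as a mixture, we may suppose that each group contains $N'\sim\text{Binomial}(N,\pi)$ independent uniform points of $K_t$. Put $\alpha=2/(p+1)\le1$. Since $E(N'+1)^{-1}\le1/(N\pi)$, Lemma 2(b) and Jensen's inequality give
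$$P_\lambda(\mathcal B)\le Ce^{-t/4}+Ce^t(N\pi)^{-\alpha}\le Ce^{-t/4}+Ce^{2t}N^{-\alpha}.$$
For large $N$, the choice $t=(\alpha/3)\log N$ gives $P_\lambda(\mathcal B)\le CN^{-\alpha/12}$. ∎

### 6.4. Proof of Proposition 1

For $j\ge1$, put
$$L_j=2^{3^j},\qquad\ell_j=e^{-L_j},\qquad t_j=L_j^2,\qquad c_j=2-2^{-j}.$$
Let $e_1,\dots,e_p$ be the coordinate vectors. Let $A_j$ be the union of the $2p$ open $\ell^1$ balls of radius $\ell_j$ centred at the points $\pm c_je_i$; we call these balls cells. Take $A=\bigcup_jA_j$. On $A$, the factor $e^{-|x|^2/2}$ lies between $e^{-2}$ and $1$. Below, $C$ depends only on $p$.

Suppose that $\max_i|\theta_i|=t_j$. Since $t_j\ell_j\le1$, the conditional density of $X$ on each cell of $A_j$ is within constant factors of the uniform density. Moreover,
$$\int_{A_j}e^{\theta\cdot x}dx\ge C^{-1}\ell_j^pe^{t_jc_j}.$$
On the sets $A_i$ with $i<j$, we have $\theta\cdot x\le t_j(c_j-2^{-j-1})$. The sets $A_i$ with $i>j$ have total volume at most $C\ell_{j+1}$, and $\theta\cdot x\le2t_j$ on them. Hence, for large $j$,
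$$P_\theta(X\notin A_j)\le Ce^{pL_j}\big(e^{-2^{-j-1}L_j^2}+e^{2L_j^2-L_j^3}\big)\le\ell_j.\tag{16}$$
If $\theta=\pm t_je_i$, the cells of $A_j$ other than the one centred at $\pm c_je_i$ have total probability at most $Ce^{-t_j}$. So $E_\theta|X-\eta|^2\le C\ell_j$ at these $2p$ points.

Now suppose that $\Delta(X+g)\le0$ for all $\theta$. The triangle inequality gives
$$E_\theta|g|^2\le4E_\theta|X-\eta|^2\le C .$$
Applied at the points $\pm t_je_i$, the first inequality shows that the average of $|g|^2$ over each cell of $A_j$ is at most $C\ell_j$. Together with (16) and the Cauchy–Schwarz inequality, this gives $|E_\theta g|\le C\sqrt{\ell_j}$ on the whole boundary of the cube $[-t_j,t_j]^p$.

Inequality (2) holds in every dimension. By the divergence theorem,
$$\int_{[-t_j,t_j]^p}E_\theta|g|^2\,d\theta\le Ct_j^{p-1}\sqrt{\ell_j}\longrightarrow0 .$$
Thus $g=0$ almost everywhere on $A$, and $X$ is admissible. ∎
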